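# Gauge equivalence of exchange statistics in three and higher dimensions

Claude

*Autonomous unpublished manuscript*

## (in 3D, spin-½ fermions = spin-½ bosons + a gauge field)

**Abstract.** In one and two dimensions, fermions are turned into bosons by a phase that depends on the particle positions and is continuous away from collisions. We study when a unitary matrix can play this role for $N$ particles in dimension $d\ge3$. In three dimensions, particles of half-integer spin admit such a matrix on their own spin space for every $N$, and it is unique up to deformation. For positive integer spin, an ancilla of $\lfloor\log_2N\rfloor$ qubits is necessary and sufficient. Spinless particles need that number or one more. Underlying these results is a classification of permutation statistics, in every dimension $d\ge3$, by explicit congruences among characters. The congruences are necessary for gauge equivalence, and sufficient whenever the wavefunction has at least $(d-1)(N-1)/2$ components. We prove existence of the transformations but do not give a general closed form.

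---

In low dimensions, exchange statistics can be changed by a gauge transformation. Multiplying by the sign of $\prod_{i<j}(x_i-x_j)$ maps bosons on a line to fermions [1]. Multiplying by the phase of $\prod_{i<j}(z_i-z_j)$ does the same in the plane, where it is known as flux attachment [2,3]. Both maps are exact, invertible and independent of the state. In three dimensions no such phase exists, even for two particles, because there is no odd map from a sphere to a circle.

Fu recently used these two Vandermonde products as *signature encoders*, which represent any fermionic wavefunction by bosons and one ancilla [4]. He also considered a quaternionic Vandermonde product for higher dimensions. It vanishes only at collisions, but noncommutativity spoils its antisymmetry. Existing constructions in three-dimensional real space use a growing list of scalar antisymmetric functions [5–7], or approximate the state in a Sobolev norm [8]. None is an invertible correspondence between fermionic and bosonic states. The quaternionic attempt leaves a natural question: is there *any* antisymmetric matrix function that is invertible away from collisions, and how large must it be?

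In this work we show that electrons in three dimensions admit such a matrix, acting on their spins with no ancilla. In dimension $d\ge3$, this is possible for all $N$ precisely when the number of internal states per particle is a multiple of the spinor dimension $2^{\lfloor(d-1)/2\rfloor}$. For integer spin in three dimensions we find the smallest ancilla, exactly for positive spin and to within one qubit for spin zero. We deduce these results from a criterion for two arbitrary representations of $S_N$, including parastatistics, to define stably isomorphic bundles over configuration space.

Such bundles have been studied for two particles in connection with spin and statistics [9,10], for three particles [11], and on graphs [12]. Ref. [10] notes that, with spin, the Fermi–Bose alternative is not simply a matter of topology. The order of the bundle of the permutation representation was studied in [13]. Langsetmo computed the $K$-theory of the closely related iterated loop spaces of spheres [14]. Brantner, Hahn and Knudsen computed the $p$-adic $K$-theory for a prime number $p$ of particles, and listed the classification of bundles as a future direction [15]. Our contribution is to determine the class of every representation, for every $N$. The operations we use to detect these classes are adapted from Browder [16] and McClure [17].

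## 1. Statistics Transformation

Throughout, $d\ge3$ and
$$m=\lfloor (d-1)/2\rfloor .$$
Let $F_N$ be the space of collision-free configurations $\mathbf R=(\mathbf r_1,\dots,\mathbf r_N)$ in $\mathbb R^d$, and let $B_N=F_N/S_N$. A *statistics* is a finite-dimensional unitary representation $V$ of $S_N$. Its wavefunctions satisfy $\psi(\sigma\mathbf R)=\sigma_V\psi(\mathbf R)$, so they are sections of the bundle $E_V=F_N\times_{S_N}V$ over $B_N$.

A *transformation* from $V$ to $W$ is a family of linear maps $U(\mathbf R):V\to W$ with two properties.

**Property 1.** $U(\mathbf R)$ is unitary and depends continuously on $\mathbf R\in F_N$.

**Property 2.** $U(\sigma\mathbf R)=\sigma_W\,U(\mathbf R)\,\sigma_V^{-1}$ for every $\sigma\in S_N$.

A transformation exists exactly when $E_V\cong E_W$, since a bundle isomorphism can be made smooth by approximation and unitary by polar decomposition.

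**Remark.** If a transformation exists, one can be chosen that preserves finiteness of the kinetic energy. Let $\Delta$ be the least sup-norm distance between two particles. Along each axis, move the lowest coordinate to $0$ and replace every gap $g$ between consecutive coordinates by $\min(1,g/\Delta)$. This maps $F_N$ equivariantly into a compact subset of itself, with gradient $O(1/\Delta)$. Composing it with a smooth transformation gives $\|\nabla U\|\le C/\Delta$, where $C$ may depend on $N$.

By Hardy's inequality, and because collisions have codimension at least three, $\psi=U\phi$ is then an isomorphism of $H^1$ spaces as well as a unitary map of $L^2$ spaces. For any scalar potential $v$,
$$\int |\nabla\psi|^2+v|\psi|^2=\int |(\nabla+U^\dagger\nabla U)\phi|^2+v|\phi|^2 .$$
Thus statistics $W$ is equivalent to statistics $V$ in a many-body gauge field that is flat away from collisions.

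To state the classification, identify the sum of the representation groups $\bigoplus_N R(S_N)$ with the ring $\Lambda=\bigoplus_N\Lambda_N$ of symmetric functions [18]. The product is induction, $h_n$ is the trivial representation, and $g[f]$ denotes plethysm. The inner product $\langle\,,\rangle$ is unimodular. If $P_n$ is the $n$th power sum, then $\langle V,P_{n_1}P_{n_2}\cdots\rangle$ is the character of $V$ on a permutation with cycle lengths $n_1,n_2,\dots$.

We use the Witt generators $w_n$ [19], defined by
$$H(t)=\sum_{n\ge0} h_nt^n=\exp\sum_{n\ge1}\frac{P_nt^n}{n}=\prod_{n\ge1}(1-w_nt^n)^{-1}.\tag{1}$$
They satisfy $\Lambda=\mathbb Z[w_1,w_2,\dots]$. For a prime $p$ write $x_i=w_{p^i}$, so that
$$P_{p^i}=\sum_{j=0}^{i}p^j x_j^{\,p^{i-j}},\qquad x_0=P_1,\quad x_1=\frac{P_p-P_1^p}{p}.\tag{2}$$
For a monomial $x^a=x_0^{a_0}\cdots x_m^{a_m}$, set
$$\kappa(a)=\min_{1\le i\le m}\big(m+1-i+v_p(a_i)\big).$$
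Here $v_p$ is the $p$-adic valuation, $v_p(0)=\infty$, and a congruence modulo $p^\infty$ means equality.

**Theorem 1.** *Let $d\ge3$, and let $V,W$ be representations of $S_N$. Then $[E_V]=[E_W]$ in complex $K$-theory $K^0(B_N)$ if and only if*
$$\langle V,x^a\rangle\equiv\langle W,x^a\rangle \pmod{p^{\kappa(a)}}\tag{3}$$
*for every prime $p$ and every $a$ with $\sum_ip^ia_i=N$. Consequently, (3) is necessary for a transformation from $V$ to $W$, and sufficient when $2\dim V\ge(d-1)(N-1)$.*

The second statement follows from the first by two standard facts. The space $B_N$ has the homotopy type of a finite complex of dimension $(d-1)(N-1)$ [20]. On a complex of dimension at most $2n$, rank-$n$ bundles with the same $K$-class are isomorphic [21]. We prove the first statement in Section 3.

For $d=3$ or $4$, the criterion has a direct interpretation. Let $\nu_{p,k}(V)$ be the dimension of the subspace of $V$ on which each of $k$ disjoint $p$-cycles acts as $e^{2\pi i/p}$. The function $-x_1$ is induced from this character of the cyclic group $C_p$, so $\nu_{p,k}(V)=(-1)^k\langle V,x_0^{N-pk}x_1^k\rangle$. Condition (3) becomes
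$$\dim V=\dim W,\qquad \nu_{p,k}(V)\equiv\nu_{p,k}(W)\pmod{p^{1+v_p(k)}}\quad(1\le k\le N/p).$$

## 2. Unitary Signature Encoder

Consider particles with $q$ internal states. Bosons have statistics $V_+=(\mathbb C^q)^{\otimes N}$, and fermions have $V_-=V_+\otimes\mathrm{sgn}$. A *unitary signature encoder with a $c$-level ancilla* is a transformation from $V_+\otimes\mathbb C^c$ to $V_-\otimes\mathbb C^c$, where permutations act trivially on $\mathbb C^c$. For $q=1$ this is an antisymmetric function $F_N\to U(c)$. A successful quaternionic Vandermonde product would have given one with $c=2$.

**Theorem 2.** *Let $d\ge3$ and $N\ge2$.*

*(a) If $2^m$ divides $q$, an encoder with $c=1$ exists for every $N$. Otherwise no fixed $c$ works for all $N$.*

*(b) If $q$ is odd, then $c$ must be a multiple of $c_0=2^{\,m-1+\lfloor\log_2N\rfloor}$. Every multiple with $2cq^N\ge(d-1)(N-1)$ works. In particular, for odd $q\ge3$ the least ancilla dimension is $c_0$.*

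In three dimensions $m=1$. Half-integer spins therefore need no ancilla, and positive integer spins need $\lfloor\log_2N\rfloor$ qubits. For spinless particles, $\lfloor\log_2N\rfloor$ qubits are necessary and $\lceil\log_2N\rceil$ suffice.

We will repeatedly use the elementary implication
$$b\equiv b' \pmod{p^e},\ \ e\ge1\quad\Longrightarrow\quad b^n\equiv b'^n \pmod{p^{e+v_p(n)}}.\tag{4}$$

**Lemma 1.** *In a torsion-free commutative ring, let $(x_i,P_{p^i})$ and $(\tilde x_i,\tilde P_{p^i})$ both satisfy (2). Suppose that $\tilde x_0=x_0$ and $\tilde P_{p^i}=P_{p^i}+p^{s+1}u_i$ for $i\ge1$, where $s\ge0$. Then*
$$\tilde x_i-x_i\equiv p^{s+1-i}u_i\pmod{p^{s+2-i}},\qquad 1\le i\le s+1 .$$

*Proof.* By (2),
$$p^i(\tilde x_i-x_i)=p^{s+1}u_i-\sum_{1\le j<i}p^j\big(\tilde x_j^{\,p^{i-j}}-x_j^{\,p^{i-j}}\big).$$
By induction and (4), the $j$th summand is divisible by $p^{s+1+i-j}$, hence by $p^{s+2}$. ∎

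*Proof of Theorem 2.* Pairing with $V_+$ substitutes $P_n=q$, and pairing with $V_-$ substitutes $P_n=(-1)^{n-1}q$. For odd $p$, these give the same values of the $x_i$. For $p=2$, call the values $b_i$ and $f_i$, and put $s=v_2(q)$. Then $b_0=f_0=q$, and Lemma 1 gives
$$v_2(b_i-f_i)=s+1-i,\qquad 1\le i\le s+1 .$$
Condition (3) reads $c\,(b^a-f^a)\equiv0\pmod{2^{\kappa(a)}}$.

If $s\ge m$, this holds with $c=1$ by (4). The rank condition also holds, because $2q^N\ge2^{m+1}2^{N-1}\ge(d-1)(N-1)$. If $s<m$, take $N=2^{s+1+j}$ and $x^a=x_{s+1}^{2^j}$. Then $b^a-f^a$ is odd, so $2^{m-s+j}$ divides $c$. Since $j$ is arbitrary, this proves (a).

For odd $q$, take $j=\lfloor\log_2N\rfloor-1$ and $x^a=x_0^{N-2^{j+1}}x_1^{2^j}$. Again $b^a-f^a$ is odd, so $c_0=2^{m+j}$ divides $c$. Conversely, every finite $\kappa(a)$ at $p=2$ is at most $m+j$, since $a_i\le N/2$ for $i\ge1$. All multiples of $c_0$ therefore satisfy (3). For $q\ge3$ the rank condition follows from $2c_0\ge2^{m+1}\ge d-1$. ∎

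As an example, take two electrons. Let $\hat{\mathbf r}$ be the unit vector along $\mathbf r_1-\mathbf r_2$, and let $\boldsymbol\tau$ be the Pauli matrices. Set
$$U=\hat{\mathbf r}\cdot\boldsymbol\tau\ \text{ on }\ \mathrm{span}\{\uparrow\uparrow,\downarrow\downarrow\},\qquad U=\tau_z\ \text{ on }\ \mathrm{span}\{\uparrow\downarrow,\downarrow\uparrow\}.$$
Under exchange, the first block changes sign through $\hat{\mathbf r}$ and the second through the spin swap. Theorem 2 says that such a matrix exists for any number of electrons.

## 3. Universal Classification

We now prove Theorem 1. We first construct relations among the bundles $E_V$ and show that they account for (3). We then show that there are no other relations.

### Sufficiency

Let $I\subset\Lambda$ be the ideal generated by $h_k[\ell^mP_\ell]$, for all primes $\ell$ and all $k\ge1$.

**Lemma 2.** *Every element of $I\cap\Lambda_N$ maps to zero in $K^0(B_N)$.*

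*Proof.* Let $\rho$ be the standard $(\ell-1)$-dimensional representation of $S_\ell$. Its Euler class $\sum_i(-1)^i\wedge^i\rho$ has character $\det(1-\sigma|_\rho)$. This is $\ell$ on $\ell$-cycles and zero elsewhere, so the class is $P_\ell$. The Euler class of $\rho^{\oplus n}$ is therefore $\ell^{n-1}P_\ell$.

Embed $\mathbb R^d$ in $\mathbb C^{m+1}$. The positions relative to the center of mass give a nowhere-zero section of $E_\rho^{\oplus(m+1)}$ over $B_\ell$. Its Koszul complex is exact, so $\ell^mP_\ell$ maps to zero.

For bundles $E,E'$ over $B_n,B_{n'}$, define bundles over $B_{n+n'}$ and $B_{kn}$ by
$$(E\star E')_{\mathbf R}=\bigoplus_{\mathbf R=\mathbf R_1\sqcup\mathbf R_2}E_{\mathbf R_1}\otimes E'_{\mathbf R_2},\qquad h_k(E)_{\mathbf R}=\bigoplus_{\{\mathbf R_1,\dots,\mathbf R_k\}}\ \bigotimes_iE_{\mathbf R_i}.$$
The second sum runs over unordered partitions into blocks of size $n$. The product $\star$ makes $\bigoplus_NK^0(B_N)$ a commutative ring. The series $\sum_kh_k(E)t^k$ turns direct sums into products, so it depends only on $[E]$ and extends to virtual bundles. On the bundles $E_V$, these operations are the product and plethysm of $\Lambda$. The kernel of $\Lambda\to\bigoplus_NK^0(B_N)$ is thus an ideal that contains $h_k[f]$, for $k\ge1$, whenever it contains a homogeneous $f$. ∎

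Fix a prime $p$, and let
$$J_r=\{f\in\Lambda:\langle I,f\rangle\subset p^r\mathbb Z\}.$$
For a monomial $w$ in the $w_n$, put $\kappa(w)=\kappa(a)$ if $w=x^a$, and $\kappa(w)=0$ otherwise.

**Lemma 3.** *An element $f=\sum_wc_ww$ lies in $J_r$ if and only if $v_p(c_w)+\kappa(w)\ge r$ for every $w$.*

*Proof.* Use primes to mark the second factor of $\Lambda\otimes\Lambda$. Define ring maps $T_\ell:\Lambda\to\Lambda\otimes\Lambda$ by
$$T_\ell H(t)=H(t)\,H'(t^\ell)^{\ell^m},\qquad\text{that is,}\qquad T_\ell P_n=P_n+\ell^{m+1}P'_{n/\ell},\tag{5}$$
where the last term is absent unless $\ell\mid n$. Multiplication is adjoint to the coproduct $P_n\mapsto P_n+P'_n$, and $\langle P_n,P_n\rangle=n$. Hence
$$\langle g_1\cdot g_2[\ell^mP_\ell],\,f\rangle=\langle g_1\otimes g_2,\,T_\ell f\rangle .$$
It follows that $f\in J_r$ exactly when $\delta f:=(T_\ell f-f)_\ell$ is divisible by $p^r$.

For $\ell\ne p$, the map $T_\ell$ fixes every $x_i$. For $\ell=p$, put $u=h_1'$ and apply Lemma 1 with $s=m$ and $u_i=P'_{p^{i-1}}\equiv u^{p^{i-1}}\pmod p$. When $\kappa=\kappa(a)$ is finite, the binomial expansion gives
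$$T_px^a-x^a\equiv\sum_{i=1}^m a_i\,p^{m+1-i}\,u^{p^{i-1}}\frac{x^a}{x_i}\quad \bmod\big(p^{\kappa+1},\,p^\kappa u^{p^m}\big).\tag{6}$$
To see this, note that terms involving the increments of two different variables are divisible by $p^{2\kappa}$. The term of order $k\ge2$ in the increment of $x_i$ has valuation at least $v_p(a_i)-v_p(k)+k(m+1-i)$. This exceeds $\kappa$ unless $p=k=2$ and $i=m$, and in that case the term lies in the stated ideal.

Thus $p^{\kappa(w)}$ divides $\delta w$, which proves the "if" direction. For the converse, it suffices to show that the elements $p^{-\kappa(w)}\delta w$, for $\kappa(w)<\infty$, are linearly independent modulo $p$.

Take a relation among them. In its $\ell=p$ component, expanded in the $h'_n$, extract the coefficient of $u^{p^{i-1}}$ for $1\le i\le m$. Monomials with $\kappa(w)=0$ do not contribute, because modulo $p$ the map (5) involves only $p^m$th powers of the $h'_n$. By (6), each $x^a$ contributes a multiple of $x^a/x_i$, and this multiple is nonzero when $i$ attains the minimum defining $\kappa(a)$. For fixed $i$ these monomials are distinct. Therefore no $x^a$ occurs in the relation.

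What remains is $\delta g\equiv0\pmod p$, where $g$ is a combination of monomials with $\kappa(w)=0$. Regard $g$ as a polynomial function of the series $H(t)$ over $\overline{\mathbb F}_p$. It is invariant under multiplying $H(t)$ by any series $H'(t^\ell)^{\ell^m}$.

For $n\notin\{1,p,\dots,p^m\}$, every series $1-bt^n$ has this form. If a prime $\ell\ne p$ divides $n$, take its $\ell^m$th root as a series in $t^\ell$. Otherwise $p^{m+1}\mid n$, and $1-bt^n=(1-b^{1/p^m}t^{n/p^m})^{p^m}$. We may therefore delete the $n$th factor of the product (1) without changing $g$. So $g$ depends only on $x_0,\dots,x_m$, which forces $g\equiv0$. ∎

Suppose now that $\chi=V-W$ satisfies (3) but does not lie in $I$. Then, for some $p$ and $r$, a homomorphism $\Lambda_N/(I\cap\Lambda_N)\to\mathbb Z/p^r$ is nonzero on $\chi$. By unimodularity it equals $\langle\,\cdot\,,f\rangle$ for some $f\in J_r$. But Lemma 3 and (3) give $\langle\chi,f\rangle\equiv0\pmod{p^r}$. Hence $\chi\in I$, and Lemma 2 gives $[E_V]=[E_W]$.

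### Necessity

By restricting to a subspace of $\mathbb R^d$, we may assume $d=2m+1$. Let $G_r\subset\Lambda$ be the graded subgroup whose degree-$N$ part consists of those $f$ for which $\chi\mapsto\langle\chi,f\rangle\bmod p^r$ factors through a homomorphism $K^0(B_N)\to\mathbb Z/p^r$.

Lemma 2 gives $G_r\subset J_r$. We will prove equality. By Lemma 3, this puts $x^a$ in $G_r$ for all $r\le\kappa(a)$, which is the necessity of (3).

It is immediate that $G_r$ contains $x_0$, $p^r\Lambda$, $G_{r+1}$ and $pG_{r-1}$. Let $\mathbf K$ be the $p$-complete $K$-theory spectrum. By the universal coefficient theorem, every homomorphism $K^0(B_N)\to\mathbb Z/p^r$ is evaluation on a homology class in $K_0(B_N;\mathbb Z/p^r)$. Equivalently, it is induced by a $\mathbf K$-module map $\mathbf K^{B_N}\to\mathbf K/p^r$.

**Lemma 4.** *For $r\ge1$, $G_r$ is a ring, and every homogeneous $f\in G_r$ satisfies $f^p\in G_{r+1}+p\Lambda$.*

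*Proof.* The module $\mathbf K/p^r$ has an associative, unital, $\mathbf K$-bilinear product for which the Bockstein $\beta$ is a derivation [22, §3]. Placing configurations side by side makes $B=\bigsqcup_NB_N$ a homotopy associative and homotopy commutative $H$-space. So $K_*(B;\mathbb Z/p^r)$ is a ring. The pullback of $E_\chi$ to $B_n\times B_{n'}$ is the bundle of the restriction of $\chi$ to $S_n\times S_{n'}$. Hence, if $z$ and $z'$ realize $f$ and $f'$, then $zz'$ realizes $ff'$.

The class $\beta z$ is the reduction of an integral class, so it commutes with $z$. Thus $\beta(z^p)=pz^{p-1}\beta z$. The integral Bockstein of $z^p$ therefore vanishes modulo $p$, which means that $z^p$ lifts to $\mathbb Z/p^{r+1}$ coefficients. The lift realizes an element of $G_{r+1}$ congruent to $f^p$ modulo $p^r$. ∎

**Lemma 5.** $x_1\in G_m$.

*Proof.* For odd $d$, the map $H^*(S_p;\mathbb F_p)\to H^*(B_p;\mathbb F_p)$ is an isomorphism through degree $(d-1)(p-1)$, and the target vanishes in higher degrees. This is Cohen's theorem [23, III, §5]; for $p=2$ it follows from $B_2\simeq\mathbb{RP}^{d-1}$. So the reduced $p$-local cohomology of $B_p$ is $\mathbb Z/p$ in the degrees $2j(p-1)$, $1\le j\le m$, and zero otherwise.

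The Atiyah–Hirzebruch spectral sequence therefore collapses at $p$, and $\tilde K^0(B_p)_{(p)}$ has order $p^m$. The Euler class $p^{m-1}P_p$ of $\rho^{\oplus m}$ is nonzero in this group. Indeed, its leading term is the top Chern class, which is nonzero in $H^{2m(p-1)}(S_p;\mathbb F_p)$ by restriction to $C_p$. Thus $P_p$ generates a cyclic group of order $p^m$.

For any $\chi$, the virtual character $\chi-\dim\chi-\langle\chi,x_1\rangle P_p$ vanishes on $C_p$. The cover $F_p/C_p\to B_p$ has degree prime to $p$, so this class vanishes in $K^0(B_p)_{(p)}$. The projection to $\tilde K^0(B_p)_{(p)}\cong\mathbb Z/p^m$ therefore sends $\chi$ to $\langle\chi,x_1\rangle$. ∎

Lemmas 4 and 5 are enough for $d=3,4$. In higher dimensions we also need the operation $\theta f=x_1[f]$ and the following theorem of McClure [17, Ch. IX; 24].

Let $\mathbb P(M)=\bigoplus_n(M^{\otimes n})_{hS_n}$ be the free commutative $\mathbf K$-algebra on $M$, graded by weight and $p$-completed in each weight. On one generator $y$ of even degree, its homotopy is the polynomial algebra over $\mathbf K_*$ on $y,\theta y,\theta^2y,\dots$. Here $\theta$ is a natural operation that multiplies weight by $p$, and in degree zero $\Psi y=y^p+p\,\theta y$ is a ring homomorphism. On one generator of odd degree, the homotopy is the exterior algebra on $y,\theta y,\theta^2y,\dots$.

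**Lemma 6.** *If $1\le s\le m$ and $f\in G_{s+1}$ is homogeneous of degree $n\ge1$, then $\theta f\in G_s$.*

*Proof.* Put $Q=p^{s+1}$. We first extend the multiplication of $\mathbf K$ to a map
$$\epsilon:\big((\mathbf K/Q)^{\otimes p}\big)_{hS_p}\to\mathbf K/p^s .$$
We have $\mathbb P(\mathbf K/Q)=\mathbb P(y)\otimes_{\mathbb P(z)}\mathbf K$, where $z\mapsto Qy$. As a $\mathbb P(z)$-module, $\mathbf K$ is obtained by coning off $z,\theta z,\dots$. So the weight-$p$ part of $\mathbb P(\mathbf K/Q)$ is obtained from that of $\mathbb P(y)$ by attaching two cells, along $Qy^p$ and $\theta(Qy)$. The multiplication $y\mapsto1$ sends these to $Q$ and $(Q-Q^p)/p$. Both vanish modulo $p^s$, so $\epsilon$ exists.

Adding a multiple of $QP_1^n$ to $f$ changes $\theta f$ by a multiple of $p^s$. We may therefore assume that $f$ is an actual representation $A$. Let $\zeta:\mathbf K^{B_n}\to\mathbf K/Q$ realize it.

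Let $Y=F_p\times_{C_p}B_n^p$. Map $Y$ to $B_{pn}$ by replacing each of the $p$ points with a small copy of the corresponding $n$-point configuration. Under this map, $E_\chi$ pulls back to the bundle of the restriction of $\chi$ to $S_n\wr C_p$. The Künneth equivalence and $\epsilon\circ\zeta^{\otimes p}$ give
$$\Phi:K^0(Y)\to K^0(F_p/C_p;\mathbb Z/p^s).$$

We claim that $\Phi$ sends the bundle of a representation $\chi$ of $S_n\wr C_p$ to the bundle of the $C_p$-representation $\mathrm{Hom}_{S_n^p}(A^{\otimes p},\chi)$. Both sides are $R(C_p)$-linear. It is therefore enough to check tensor powers $V^{\otimes p}$ and representations induced from $V_1\otimes\dots\otimes V_p$.

- The composite $\zeta\circ[E_V]$ is the unit of $\mathbf K/Q$ times $b=\langle V,A\rangle$. Power operations in $K$-theory are given by tensor powers of bundles [17, Ch. VIII; 25]. Hence $\Phi(V^{\otimes p})=(\mathbb C^b)^{\otimes p}$, as claimed.
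- The map $\Phi$ commutes with transfer. It therefore sends the induced representation to $\prod_i\langle V_i,A\rangle$ copies of the regular representation, as claimed.

Finally, transfer from $F_p/C_p$ to $B_p$, and evaluate on a class realizing $x_1\in G_s$. The resulting homomorphism $K^0(B_{pn})\to\mathbb Z/p^s$ sends $\chi$ to $\langle\chi,g[A]\rangle$, where
$$g=\mathrm{Ind}_{C_p}^{S_p}\mathrm{Res}_{C_p}^{S_p}\,x_1=(p-1)\,x_1+\frac{(p-1)-(p-1)!}{p}\,x_0^p .$$
The last coefficient is an integer by Wilson's theorem. Since $A^p\in G_s$ and $p-1$ is invertible modulo $p^s$, we obtain $\theta A\in G_s$. ∎

We can now finish the proof. Lemmas 5 and 6 give $\theta^ix_0\in G_{m+1-i}$ for $1\le i\le m$. This element is a rational polynomial in $P_1,P_p,\dots,P_{p^i}$ that lies in $\Lambda$, so it is an integer polynomial in $x_0,\dots,x_i$. It has degree $p^i$, and it contains $P_{p^i}$ with the same coefficient $p^{-i}$ as $x_i$. Thus $\theta^ix_0-x_i\in\mathbb Z[x_0,\dots,x_{i-1}]$, and induction gives $x_i\in G_{m+1-i}$. Lemma 4 then gives
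$$x_i^{p^j}\in G_{m+1-i+j}+p\Lambda\qquad(j\ge0).$$

By Lemma 3, $J_r$ is spanned modulo $p\Lambda$ by products of $x_0$ and of those $x_i^{p^j}$ with $m+1-i+j\ge r$. So every $f\in J_r$ can be written as $f=g+pf'$ with $g\in G_r$. Then $pf'\in J_r$, that is, $f'\in J_{r-1}$. By induction on $r$, starting from $G_0=J_0=\Lambda$, we have $f'\in G_{r-1}$, and hence $f\in G_r$. This completes the proof of Theorem 1. ∎

## 4. Three Dimensions

In physical space the classification also covers bundles that do not come from a representation, such as the Berry bundle of a gapped finite-level ancilla.

**Theorem 3.** *For $d=3$, the map $R(S_N)\to K^0(B_N)$ is onto, $K^1(B_N)=0$, and the invariants $\nu_{p,k}$ give*
$$\tilde K^0(B_N)\cong\bigoplus_{p}\ \bigoplus_{1\le k\le N/p}\mathbb Z/p^{1+v_p(k)} .$$
*If $\dim V\ge N$, any two transformations from $V$ to $W$ are homotopic through transformations.*

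*Proof.* Fix $p$. The monomials $x^a$ are part of a basis of $\Lambda_N$, so the rank and the $\nu_{p,k}$ take arbitrary values on virtual representations. By Section 3, these invariants extend to $K^0(B_N)$ and, as $p$ varies, separate the classes of representations. The image of $R(S_N)\otimes\mathbb Z_p$ is therefore a direct summand of $K^0(B_N)\otimes\mathbb Z_p$, isomorphic to $\mathbb Z_p\oplus\bigoplus_k\mathbb Z/p^{1+v_p(k)}$. This summand requires $1+\lfloor N/p\rfloor$ generators. It is the whole group if that many generators suffice for the whole group.

Write $\Sigma A=\mathbf K\otimes_A\mathbf K$ for the suspension of an augmented commutative algebra. Then $\Sigma\mathbb P(M)=\mathbb P(\Sigma M)$. For a square-zero algebra with $M$ in weight one, the weight-$N$ part of $\Sigma^3(\mathbf K\oplus M)$ is $(F_N^+\wedge M^{\otimes N})_{hS_N}$, where $F_N^+$ is the one-point compactification [26]. For $M=\Sigma^{-3}\mathbf K$, Atiyah duality identifies this with $\mathbf K^{B_N}$.

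By the odd case of McClure's theorem, $\mathbf K\oplus\Sigma^{-3}\mathbf K$ is the algebra obtained from the free algebra on a class $y$ of degree $-3$ by killing $\theta y$. Suspending three times gives
$$\bigoplus_N\mathbf K^{B_N}\simeq\mathbb P(y)\otimes_{\mathbb P(z)}\mathbf K ,$$
where $y$ and $z$ now have degree zero and weights $1$ and $p$.

A suspension is a map of cogroups, so the image of $z$ is additive in $y$. It is therefore a multiple of $\Psi y$. Comparing weight $p$ with the proof of Lemma 5 shows that, after rescaling $z$ by a unit, the image is $p\,\Psi y$.

Use Witt coordinates $y_i$ and $z_i$, defined by (2) with $\Psi^iy$ and $\Psi^iz$ in place of $P_{p^i}$. As shown in Section 3, they are polynomial generators. The map $z\mapsto p\,\Psi y$ is $p$ times the Frobenius of Witt vectors, so $z_{i+1}\mapsto y_i^{p^2}$ modulo $p$. These elements form a regular sequence. Coning off $z_1,z_2,\dots$ thus leaves a module $C$ with free homotopy in even degrees, whose ranks have generating series
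$$\prod_{i\ge0}\frac{1-t^{p^{i+2}}}{1-t^{p^i}}=\frac1{(1-t)(1-t^p)} .$$
So its weight-$N$ part $C(N)$ has rank $1+\lfloor N/p\rfloor$, and $\mathbf K^{B_N}$ is the cofiber of $z_0:C(N-p)\to C(N)$.

This gives the required bound on generators. It also shows that $K^1(B_N)\otimes\mathbb Z_p$ is free. Since $B_N$ is rationally acyclic in odd dimensions [23], that group is zero.

Finally, two transformations differ by a unitary automorphism of $E_V$. When $2\dim V>2(N-1)$, the homotopy classes of such automorphisms are in the stable range and form the group $K^{-1}(B_N)=0$. ∎

## 5. Discussion

For electrons, Theorems 2 and 3 give a three-dimensional counterpart of flux attachment. In the plane, the odd powers of the Vandermonde phase give inequivalent transformations. In space there is only one, up to deformation. Periodic boundary conditions cause no difficulty for existence: the three-torus embeds in $\mathbb R^4$, where $m$ is still $1$, so the encoder of Theorem 2(a) restricts to it.

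The electron encoder cannot conserve $S_z$ when $N\ge2$. If it did, it would act on the fully polarized state as an antisymmetric phase, contradicting Theorem 2(b). Spin operators are therefore transformed nontrivially, and there is no conflict with the physical distinction between fermions and bosons.

Two questions remain open. First, below the rank threshold of Theorem 1 we have classified the bundles only stably. This is the source of the one-qubit gap for spinless particles in three dimensions when $N$ is not a power of two. Second, our proof gives neither a formula for $U$ at general $N$ nor a bound on the cost of applying it. An efficiently computable electron encoder would allow any bosonic spinor ansatz to be used as a fermionic one, with no loss of generality.

## References

[1] M. Girardeau, J. Math. Phys. **1**, 516 (1960).

[2] J. M. Leinaas and J. Myrheim, Nuovo Cimento B **37**, 1 (1977).

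[3] F. Wilczek, Phys. Rev. Lett. **49**, 957 (1982).

[4] L. Fu, *A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one)*, arXiv preprint (October 2025).

[5] Z. Chen and J. Lu, *Exact and efficient representation of totally anti-symmetric functions*, arXiv:2311.05064.

[6] H. Ye, R. Li, Y. Gu, Y. Lu, D. He and L. Wang, *$\tilde O(N^2)$ representation of general continuous anti-symmetric function*, arXiv:2402.15167.

[7] L. Fu, *Fermi Sets: Universal and interpretable neural architectures for fermions*, arXiv:2601.02508.

[8] G. Carleo and R. Rossi, *A fixed universal determinant is variationally complete for continuum fermions*, arXiv:2608.14476.

[9] M. V. Berry and J. M. Robbins, Proc. R. Soc. Lond. A **453**, 1771 (1997).

[10] N. A. Papadopoulos, M. Paschke, A. F. Reyes-Lega and F. Scheck, *The spin-statistics relation in nonrelativistic quantum mechanics and projective modules*, arXiv:quant-ph/0608125.

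[11] F. J. Bloore, I. Bratley and J. M. Selig, J. Phys. A **16**, 729 (1983).

[12] T. Maciążek and A. Sawicki, *Non-abelian quantum statistics on graphs*, arXiv:1806.02846.

[13] F. R. Cohen, R. L. Cohen, N. J. Kuhn and J. A. Neisendorfer, *Bundles over configuration spaces*, Pacific J. Math. **104**, 47 (1983).

[14] L. Langsetmo, *The K-theory localization of loops on an odd sphere and applications*, Topology **32**, 577 (1993).

[15] L. Brantner, J. Hahn and B. Knudsen, *The Lubin–Tate theory of configuration spaces: I*, arXiv:1908.11321.

[16] W. Browder, *Torsion in H-spaces*, Ann. of Math. **74**, 24 (1961).

[17] R. R. Bruner, J. P. May, J. E. McClure and M. Steinberger, *$H_\infty$ Ring Spectra and their Applications*, Lecture Notes in Math. 1176 (1986).

[18] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Ch. I.

[19] C. Reutenauer, *On symmetric functions related to Witt vectors and the free Lie algebra*, Adv. Math. **110**, 234 (1995).

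[20] P. V. M. Blagojević and G. M. Ziegler, *Convex equipartitions via equivariant obstruction theory*, Israel J. Math. **200**, 49 (2014).

[21] D. Husemoller, *Fibre Bundles*, 3rd ed. (Springer, 1994), Ch. 9.

[22] N. P. Strickland, *Products on MU-modules*, Trans. Amer. Math. Soc. **351**, 2569 (1999).

[23] F. R. Cohen, T. J. Lada and J. P. May, *The Homology of Iterated Loop Spaces*, Lecture Notes in Math. 533 (1976).

[24] A. K. Bousfield, *On λ-rings and the K-theory of infinite loop spaces*, K-Theory **10**, 1 (1996).

[25] M. F. Atiyah, *Power operations in K-theory*, Quart. J. Math. **17**, 165 (1966).

[26] N. J. Kuhn, *The McCord model for the tensor product of a space and a commutative ring spectrum*, Progr. Math. **215** (2004).
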